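# Testing Models on Adaptively Logged Data: Minimax Rates and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit testing from data collected by an arbitrary adaptive logging policy. For $K$ Gaussian arms with sample sizes fixed in advance, a deviation from the null is detectable once its sample-weighted squared size is of order $\sqrt K$. Under adaptive logging, existing guarantees require order $K\log\log n$, where $n$ bounds the length of the log. We show that the minimax rate is $K^{2/3}(\log n)^{1/3}$ when $\log n\le K\le\sqrt n$, and we determine the rate up to constants at every sparsity level. The optimal test fills in the observations that the policy did not collect and examines the result in short blocks. The exponent $2/3$ persists when the policy is deterministic and known to the analyst. For controlled Markov chains with $d$ states and $k$ controls, we show that the corresponding rate is $dk^{2/3}$ up to one logarithm.

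**Keywords:** adaptive data collection, minimax testing, multi-armed bandits, controlled Markov chains, offline reinforcement learning

## 1. Introduction

This paper determines how hard it is to check a statistical model against data that were gathered adaptively. In our basic setting, a logging policy repeatedly selects one of $K$ arms in the light of everything it has seen, and arm $a$ returns a $\mathcal N(\mu_a,1)$ response. An analyst later receives the log and wishes to test $\mu=0$. Any other specified mean reduces to this case by subtraction. If arm $a$ was selected $N_a$ times, the log has been exposed to a deviation of size

$$I:=\sum_{a=1}^K N_a\mu_a^2 .$$

We address the following question.

> *How large must $I$ be for a test to detect it, if the logging policy is arbitrary?*

For fixed counts, the chi-square test succeeds once $I$ is of order $\sqrt K$, and no test does better (Ingster and Suslina 2003, Baraud 2002). Testing is thus much easier than estimation, whose error in the same norm is of order $K$.

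Logs from bandit algorithms, response-adaptive trials and reinforcement learning agents do not have fixed counts. Their sample means are biased (Shin et al. 2019), and the chi-square statistic loses its null distribution. That statistic can still be bounded uniformly over policies (Magureanu et al. 2014, Kaufmann and Koolen 2021), but the resulting test needs $I$ of order $K\log\log n$. To our knowledge, it has remained open whether testing keeps any polynomial advantage over estimation. We show that it keeps part of the advantage, and that neither known bound is the answer.

### Contributions

Our test places the responses of each arm in a row, in their order of arrival, and pads the rows with fresh draws from the null. Under the null, the padded array is i.i.d. whatever the policy did. We apply block statistics to this array. The results are as follows.

1. Suppose at most $s$ means are nonzero and $n\ge K^2$. Theorems 1 and 2 show that the minimax separation is, up to constants,
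$$s\log\Big(1+\Big(\frac{K\log n}{s^2}\Big)^{1/3}\Big).$$
The fixed-design rate is $s\log(1+(K/s^2)^{1/2})$. Adaptivity therefore replaces $K$ by $K\log n$ and the square root by a cube root. For $s=K\ge\log n$, the rate is $K^{2/3}(\log n)^{1/3}$.

2. The polynomial loss does not come from ignorance of the policy. Theorem 3 gives one deterministic policy under which order $K^{2/3}$ is necessary, even for tests designed for that policy.

3. Theorem 4 treats the validation of a transition model from one logged trajectory. With $d$ states and $k$ controls, the rate is $dk^{2/3}$ up to a factor $\log n$, whereas $d\sqrt k$ suffices for fixed counts.

The cube root comes from a trade-off. Suppose each block has length about $1/h$ times the number of entries before it. A policy can bias the statistic by abandoning an arm in the middle of a block, and this conceals signal of order $s/h$. Shorter blocks limit the damage but raise the noise to $\sqrt{Kh\log n}$. Balancing the two gives $(sK\log n)^{1/3}$. Our lower bounds show that no test escapes this trade-off.

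### Related Literature

Three lines of work bear on our results.

**Minimax detection.** The fixed-design rates are due to Ingster (see Ingster and Suslina 2003), Baraud (2002) and Collier et al. (2017). One of our two statistics is a variant of the thresholded chi-square statistic in the last of these papers. For $K=1$, our rate reduces to the iterated logarithm familiar from sequential analysis (Farrell 1964). In adaptive sensing, the analyst controls the design and adaptivity helps (Castro 2014). Here the analyst has no such control.

**Inference from adaptive data.** Deshpande et al. (2018) and Hadad et al. (2021) restore asymptotic normality for low-dimensional targets. Nair and Janson (2023) give randomization tests that use knowledge of the policy. The closest finite-sample results for many arms are the deviation inequalities of Magureanu et al. (2014) and Kaufmann and Koolen (2021). Lattimore (2023) shows that adaptive covariates make estimation in linear regression harder. Padding the data with null draws is a randomized form of the conditional error principle of Müller and Schäfer (2004). It secures the level of a test, and our work lies in obtaining optimal power.

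**Markov chains and offline reinforcement learning.** Identity testing for uncontrolled chains is studied by Daskalakis et al. (2018), Cherapanamjeri and Bartlett (2019), and Wolfer and Kontorovich (2020). We use the representation of a trajectory by an array of independent transitions. It is due to Billingsley (1961), and Banerjee et al. (2022) establish it for non-Markovian controls. Madhow et al. (2023) use such an array for policy evaluation.

### Outline

Section 2 defines the problem. Section 3 presents the test and the lower bounds, Section 4 gives applications, and Section 5 lists remaining questions. Complete proofs are in the appendices.

## 2. Preliminaries

**Notations.** Fix a target risk $\delta\in(0,1)$. The positive constants $c,C,n_0,K_0$ depend only on $\delta$, and $c,C$ may change between occurrences. For $n\ge2$ and $1\le s\le K$, put

$$J:=\lceil\log_2n\rceil,\qquad L:=KJ,\qquad \psi:=s\log\big(1+(L/s^2)^{1/3}\big).$$

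We write $I_a:=N_a\mu_a^2$, and $\|\mu\|_0$ for the number of nonzero means.

**Definitions.** At each of at most $n$ steps, a *logging policy* $\pi$ either stops or selects an arm. Its decision is a measurable function of the past selections, the past responses and an independent random seed. Let $\mathbb P_{\mu,\pi}$ denote the law of the log. The expectation of $I/2$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{\mu,\pi}\|\mathbb P_{0,\pi})$. A test $\phi$ is a possibly randomized function of the log, and $\phi=1$ means rejection.

**Definition 1.** The risk of $\phi$ at separation $\rho$ is

$$\mathcal R(\phi,\rho):=\sup_\pi\mathbb P_{0,\pi}(\phi=1)+\sup_{\pi}\sup_{\|\mu\|_0\le s}\mathbb P_{\mu,\pi}(\phi=0,\ I\ge\rho).$$

For a single fixed design, this is the usual minimax testing risk.

### 2.1. The Array Representation

Let $(X_{a,i})$ be independent variables, where $X_{a,i}$ has the response law of arm $a$. Answer the $i$th selection of $a$ with $X_{a,i}$, and call that entry *read*. Given a fixed partition of the rows into finitely many consecutive blocks, call a block *opened* if its first entry is read and *finished* if all its entries are read. Each row has at most one opened, unfinished block.

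**Lemma 1.** *For every policy and all response laws, the following hold.*

*(i) This construction gives the correct law of the log. Given the log, the unread entries are independent and have their original laws.*

*(ii) For each block $\beta$, let $G_\beta$ be a function of its entries with $\mathbb E e^{G_\beta}\le1$. Then, for $\eta\in(0,1)$,*
$$\mathbb P\Big(\sum_{\beta\text{ opened}}G_\beta>\log(1/\eta)\Big)\le\eta .$$

The proof is in Appendix D. In (ii), $G_\beta$ uses the whole block, including entries that are never read.

## 3. Testing with a Padded Array

We first define the blocks. For an integer $h\ge1$, let $\mathcal B_h$ divide the first $h2^J$ entries of each row as follows: $h$ blocks of length $1$, and then $h$ blocks of length $2^j$ for each $j=0,\dots,J-1$. There are at most $2Lh$ blocks. A block of length $B>1$ is preceded by at least $hB$ entries. Hence, in row $a$,

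$$\text{an opened block of length }B>1\text{ has }B\le N_a/h,\quad\text{and the opened blocks have total length at most }2N_a. \tag{1}$$

Pad every row of observed responses with independent $\mathcal N(0,1)$ variables. Let $Z_\beta$ be the sum over block $\beta$, divided by $\sqrt{|\beta|}$. Set

$$h:=500\big\lceil(s^2/L)^{1/3}\big\rceil,\qquad \tau^2:=\log h+2\log(1+L/s^2).$$

Let $f_\beta(z):=z^2/2$ if $|\beta|=1$, and $f_\beta(z):=1-\cos z$ otherwise. Let $f(z):=(|z|-\tau)_+^2$. With $\xi\sim\mathcal N(0,1)$, define

$$T_1:=\sum_{\beta\in\mathcal B_h}\big(f_\beta(Z_\beta)-\mathbb Ef_\beta(\xi)\big),\qquad T_2:=\sum_{\beta\in\mathcal B_1}\big(f(Z_\beta)-\mathbb Ef(\xi)\big).$$

Finally, put $\sigma_1^2:=2Lh$ and $\sigma_2^2:=16Le^{-\tau^2/2}$. The test $\phi^\star$ rejects if $T_i>\sigma_i\sqrt{6/\delta}$ for some $i\in\{1,2\}$.

The statistic $T_1$ accumulates many weak signals, and $T_2$ detects strong ones. The bounded slope of the cosine limits what a policy can gain by choosing where to abandon a block.

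**Theorem 1.** *For all $n\ge2$ and $1\le s\le K$, we have $\mathcal R(\phi^\star,C\psi)\le\delta$.*

**Remark 1.** The null law of $(T_1,T_2)$ does not depend on the policy, so the thresholds can also be calibrated exactly. The test needs neither the selection probabilities nor the interleaving of the arms.

### 3.1. Sketch of Proof of Theorem 1

**STEP 1.** By Lemma 1(i), the padded array is i.i.d. noise plus a shift of $\mu_a$ on the first $N_a$ entries of row $a$.

**STEP 2.** Extending each shift to the end of its last block changes $T_1$ by at most $\sqrt{sI/h}$. Lemma 1(ii) then shows that $T_1$ gains a constant fraction of the signal in the arms with $I_a\le64\tau^2$.

**STEP 3.** Each remaining arm has a finished block in $\mathcal B_1$ whose shift is well above $\tau$. Thus $T_2$ gains a constant fraction of the remaining signal. Appendix B.1 gives the details.

### 3.2. Minimax Separation

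The next result shows that $\phi^\star$ is optimal in all three parameters.

**Theorem 2.** *Let $1\le s\le K$ and $n\ge\max\{K^2,n_0\}$. Every test $\phi$ satisfies $\mathcal R(\phi,c\psi)>\delta$.*

The proof uses a null policy that imitates the stopping behavior seen under the alternative. We isolate this device in a lemma.

A *stream* is a sequence $Y_1,\dots,Y_N$ ended by a randomized stopping rule with $N\le m$. Fix a law $Q$, and draw $\omega$ from a prior on a finite set. Given $\omega$, the $Y_t$ are drawn independently with densities $\ell_{\omega,t}$ relative to $Q$, and the stopping rule may depend on $\omega$. Let $w_{\omega,t}(y_1,\dots,y_{t-1})$ be $\prod_{i<t}\ell_{\omega,i}(y_i)$ times the probability that the rule, along these values, goes on to draw $Y_t$. Call $\omega$ *idle* if all its densities equal $1$ and its rule is $N=m$.

**Lemma 2.** *Suppose the idle case has prior probability $\eta$, and let $\bar{\mathbb P}$ be the mixture law of the stream. There is a stopping rule for an i.i.d. $Q$ stream whose law $\mathbb P_0$ satisfies*

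$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\frac1\eta\sum_{t=1}^m\mathbb E_Q\Gamma_t^2,\qquad \Gamma_t:=\mathbb E_\omega\big[w_{\omega,t}\,(\ell_{\omega,t}(Y_t)-1)\big].$$

*Here $\mathbb E_\omega$ averages over the prior, and $\mathbb E_Q$ is expectation under an unstopped i.i.d. $Q$ sequence.*

### 3.3. Sketch of Proof of Theorem 2

**STEP 1.** Give an active arm the mean $\pm u/\sqrt B$ and sample it in blocks of length $B$. After each block, stop with just enough probability to leave the two signs equally likely given continuation.

**STEP 2.** For small $u$, the arm survives for order $1/u$ blocks. Each block adds $u^2$ to $I$ but only order $u^4$ to the divergence from the null. The totals are of order $u$ and $u^3$.

**STEP 3.** Hide each active arm among $K/s$ arms and order $\log n$ values of $B$. By Lemma 2, the total divergence is of order $s^2u^3/L$, which permits $u\asymp(L/s^2)^{1/3}$. When $L/s^2$ is large, one block with $u^2\asymp\log(L/s^2)$ suffices. Appendix B.2 gives the details.

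### 3.4. Known Logging Policies

Definition 1 allows different alternatives to come with different policies, as happens when the experimenter has prior knowledge that the analyst lacks. The cube root survives when this freedom is removed.

**Theorem 3.** *Let $K\ge K_0$, $\sqrt K\le s\le K$ and $n\ge K^2$. There is a deterministic policy $\pi$ such that every test, including any test that depends on $\pi$, satisfies*

$$\mathbb P_{0,\pi}(\phi=1)+\sup_{\|\mu\|_0\le s}\mathbb P_{\mu,\pi}\big(\phi=0,\ I\ge c(sK)^{1/3}\big)>\delta .$$

The policy is a form of uncertainty sampling. It fits small linear models and selects an arm whose predicted mean is closest to zero.

## 4. Applications

### 4.1. Confidence Sets

With fixed counts, a confidence ball can be valid for every $\mu$ and still shrink to squared radius of order $\sqrt K$ at $\mu=0$ (Li 1989, Baraud 2004). Adaptive logging rules this out.

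**Corollary 1.** *Take $s=K$, $\delta=0.9$ and $n\ge\max\{K^2,n_0\}$. Suppose a confidence set contains $\mu$ with probability at least $0.9$ for all $(\mu,\pi)$. Then, for some $\pi$, with $\mathbb P_{0,\pi}$-probability at least $0.8$ it contains a vector $\nu$ with $\sum_aN_a\nu_a^2\ge c\psi$.*

*Proof.* Reject when the set contains such a $\nu$. The second term of the risk is at most $0.1$, so by Theorem 2 the first exceeds $0.8$. ∎

### 4.2. Controlled Markov Chains with Non-Markovian Controls

Consider $n$ transitions of a controlled Markov chain with $d$ states and $k$ controls, started from a fixed state. The controls may depend on the entire history. For a state-control pair $a$, let $P_a$ be the true law of the next state, $Q_a$ the law under a proposed model, and $N_a$ the number of transitions observed from $a$. In this subsection and Appendix C, put

$$K:=dk,\qquad I:=\sum_aN_a\|P_a-Q_a\|_1^2,\qquad h:=\lceil k^{1/3}\rceil,\qquad B_0:=\lceil50d\log n\rceil,\qquad m_0:=2hB_0 .$$

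Some coverage is needed, because pairs visited only once can contribute order $dk$ to $I$ and leave no trace in the data. We therefore demand power only when every pair has been visited $m_0$ times:

$$\mathcal R_Q(\phi,\rho):=\sup_\pi\mathbb P_{Q,\pi}(\phi=1)+\sup_{P,\pi}\mathbb P_{P,\pi}\big(\phi=0,\ I\ge\rho,\ \min_aN_a\ge m_0\big).$$

**Theorem 4.** *Let $d,k\ge2$ and $n\ge\max\{(dk)^3,n_0\}$.*

*(i) For every model $Q$, some test satisfies $\mathcal R_Q(\phi,\,Cdk^{2/3}\log n)\le\delta$.*

*(ii) For some model $Q$, every test satisfies $\mathcal R_Q(\phi,\,cdk^{2/3})>\delta$.*

**Remark 2.** If the counts are fixed in advance, as with a simulator, the proof of (i) applies with a single finished block per row and gives separation $Cd\sqrt k$. In (ii), the states are i.i.d. under $Q$ for every policy. The loss of $k^{1/6}$ is thus caused by the controls alone.

## 5. Conclusions

We have determined the minimax separation for testing Gaussian means from adaptive logs, and found the same exponent for controlled Markov chains. Testing remains polynomially easier than estimation, but becomes polynomially harder than under a fixed design. Three questions remain.

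**Logarithmic factors.** Theorems 1 and 2 match up to constants. We have not closed the gap of $(\log n)^{1/3}$ for known policies, or the gap of $\log n$ in Theorem 4.

**Specific policies.** Our rates concern the worst policy. We do not know whether logs from Thompson sampling or upper confidence bound algorithms allow the rate $\sqrt K$.

**Composite nulls.** It would be useful to extend the test to equality of all means and to linear models, where a nuisance parameter must be estimated from the same log.

## Appendix A. Technical Tools

We use four standard facts. For (F1) and (F3), see Boucheron et al. (2013).

**(F1)** If $\xi\sim\mathcal N(0,1)$ and $F$ is $b$-Lipschitz, then $\mathbb Ee^{\lambda(F(\xi)-\mathbb EF(\xi))}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. Also, $\mathbb P(|\xi|>z)\le e^{-z^2/2}$ for $z\ge0$.

**(F2)** If $X$ is centered and $X\ge-2$, then $\mathbb Ee^{-\lambda X}\le e^{\lambda^2\mathbb EX^2}$ for $0\le\lambda\le1/2$. This follows from $e^x\le1+x+x^2$ for $x\le1$.

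**(F3)** Consider $B$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. With probability at least $1-2e^{-x}$, their sum has absolute value at most $\sqrt{2Bvx}+bx$.

**(F4)** Let $\mathbb P_0$ be a null law of the log, and let $\bar{\mathbb P}$ be a mixture over parameters and policies with $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\eta^2$. For any event $E$ determined by the parameter and the log, Pinsker's inequality gives
$$\mathbb P_0(\phi=1)+\bar{\mathbb P}(\phi=0,\ E)\ge1-\eta-\bar{\mathbb P}(E^c).$$

## Appendix B. Proofs of Theorems

### B.1. Proof of Theorem 1

Put $\eta:=\delta/6$ and $\lambda:=1/256$, and fix $(\mu,\pi)$ with $\|\mu\|_0\le s$. Write $X_{a,i}=\mu_a+\varepsilon_{a,i}$. By Lemma 1(i), we may use the unread $\varepsilon_{a,i}$ as the padding. For a block $\beta$ in row $a$ with $n_\beta$ read entries, this gives

$$Z_\beta=\xi_\beta+\frac{n_\beta}{|\beta|}u_\beta,\qquad u_\beta:=\mu_a\sqrt{|\beta|}.$$

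Within each block system, the $\xi_\beta$ are i.i.d. $\mathcal N(0,1)$, and (1) gives $\sum_{\text{opened}}u_\beta^2\le2I$. Let $T_i^0$ be $T_i$ with each $Z_\beta$ replaced by $\xi_\beta$.

**The noise.** Put $x_\beta:=(|\xi_\beta|-\tau)_+$. Since $\mathbb P(x_\beta>y)\le e^{-\tau^2/2}e^{-y^2/2}$, integration gives

$$\mathbb Ex_\beta\le2e^{-\tau^2/2}\le2h^{-1/2},\qquad \mathbb Ex_\beta^4\le8e^{-\tau^2/2}.$$

Also, $\operatorname{Var}f_\beta(\xi)\le1$. Hence $\operatorname{Var}T_i^0\le\sigma_i^2$, and Chebyshev's inequality gives

$$\mathbb P\big(|T_i^0|>\sigma_i/\sqrt\eta\big)\le\eta,\qquad i=1,2. \tag{2}$$

Under the null, $T_i=T_i^0$, so the probability of rejection is at most $2\eta$.

If $s^2\ge L$, then $\psi\ge(sL)^{1/3}\log2$. Otherwise $\psi\ge s\log2$. Since $\sigma_2\le4\min\{s,\sqrt L\}$, it follows that

$$1+s/h+\sigma_2\le C\psi,\qquad\text{and}\qquad \sigma_1\le C\psi\ \text{ if }s^2\ge L. \tag{3}$$

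Call arm $a$ *weak* if $I_a\le64\tau^2$, and *strong* otherwise.

**Weak arms.** Suppose that $s^2\ge L$. For $\beta\in\mathcal B_h$, let $F_\beta:=f_\beta(\xi_\beta+u_\beta)-f_\beta(\xi_\beta)$. An opened, unfinished block has length greater than $1$. Its function $f_\beta$ is therefore $1$-Lipschitz, and $|u_\beta|\le\sqrt{I_a/h}$ by (1). Each row has at most one such block, so the Cauchy–Schwarz inequality gives

$$T_1-T_1^0\ge\sum_{\text{opened}}F_\beta-\sum_a\sqrt{I_a/h}\ge\sum_{\text{opened}}F_\beta-\sqrt{sI/h}.$$

The mean of $F_\beta$ is $u_\beta^2/2$ if $|\beta|=1$, and $e^{-1/2}(1-\cos u_\beta)$ otherwise. It is always nonnegative. It is at least $u_\beta^2/4$ if $|\beta|=1$ or $|u_\beta|\le1$.

Because $h\ge500$, we have $64\tau^2\le64\log(4h)\le h$. Thus every opened block of a weak arm has $|\beta|=1$ or $|u_\beta|\le1$, and

$$\sum_{\text{opened}}\mathbb EF_\beta\ge\frac14\sum_{a\text{ weak}}I_a .$$

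Since $|f_\beta''|\le1$, the variable $F_\beta$ is a $|u_\beta|$-Lipschitz function of $\xi_\beta$. By (F1), Lemma 1(ii) applies to $G_\beta=\lambda(\mathbb EF_\beta-F_\beta)-\lambda^2u_\beta^2/2$. With probability at least $1-\eta$,

$$T_1-T_1^0\ge\frac14\sum_{a\text{ weak}}I_a-\frac I{256}-\sqrt{sI/h}-256\log(1/\eta). \tag{4}$$

**Strong arms.** Now let $s$ be arbitrary. We claim that every opened $\beta\in\mathcal B_1$ satisfies

$$f(Z_\beta)-f(\xi_\beta)\ge(|u_\beta|-2\tau)_+^2\,\mathbf 1\{\beta\text{ finished}\}-4|u_\beta|x_\beta. \tag{5}$$

Drop the subscripts, and recall that $(y-z)_+^2\ge y^2-2yz$ for $y,z\ge0$. We have $f(\xi)=x^2$ and $f(Z)\ge(x-|u|)_+^2$, so $f(Z)-f(\xi)\ge-2|u|x$. This proves (5) if the block is unfinished or if $x>2|u|$. In the remaining case, $|Z|-\tau\ge|u|-2\tau-x$, so $f(Z)\ge(|u|-2\tau)_+^2-2|u|x$. Subtracting $x^2\le2|u|x$ proves the claim.

If $N_a\ge1$, row $a$ has a finished block of length at least $N_a/4$. For a strong arm, that block has

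$$(|u_\beta|-2\tau)_+^2\ge(\sqrt{I_a}/2-2\tau)^2\ge I_a/16.$$

The block lengths are $1,1,2,4,\dots$, and opened blocks have length at most $N_a$. The sum of $|u_\beta|$ over the opened blocks of row $a$ is therefore at most $5\sqrt{I_a}$. Apply (F1) and Lemma 1(ii) to $G_\beta=\lambda|u_\beta|(x_\beta-\mathbb Ex_\beta)-\lambda^2u_\beta^2/2$. With probability at least $1-\eta$,

$$\sum_{\text{opened}}|u_\beta|x_\beta\le10\sqrt{sI/h}+\lambda I+\lambda^{-1}\log(1/\eta).$$

On this event, summing (5) gives

$$T_2-T_2^0\ge\frac1{16}\sum_{a\text{ strong}}I_a-\frac I{64}-40\sqrt{sI/h}-1024\log(1/\eta). \tag{6}$$

**Conclusion.** Discard the exceptional events in (2), (4) and (6), whose total probability is at most $4\eta$. Suppose that $I\ge C_0\psi$ for a sufficiently large constant $C_0$.

If the strong arms carry at least half of $I$, then (2), (3) and (6) give $T_2>\sigma_2/\sqrt\eta$. This case always applies when $s^2<L$, because then $h=500$ and the weak arms carry at most $64s\tau^2\le C\psi$.

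Otherwise $s^2\ge L$ and the weak arms carry at least half of $I$. Then (2), (3) and (4) give $T_1>\sigma_1/\sqrt\eta$. The test rejects in both cases, so its risk is at most $6\eta=\delta$. ∎

### B.2. Proof of Theorem 2

Put $\eta:=(1-\delta)/6$, $J_0:=\lfloor(\log_2n)/8\rfloor$, $K':=\lfloor K/s\rfloor$ and $R:=KJ_0/s^2$. For $n\ge n_0$, the ratio $R$ is within constant factors of $L/s^2$. Let $u>0$ be chosen below, and put $H:=\lceil\eta/u\rceil$.

**The construction.** Form $s$ disjoint groups of $K'$ arms. The groups are independent and are processed one after another. Each produces one stream, which selects its arms in a fixed order, $H4^{J_0}$ times each, until it stops.

With probability $\eta$, a group is idle: its means are zero and its stream runs to the end. Otherwise, choose uniformly and independently an arm $a$ of the group, a scale $j\in\{1,\dots,J_0\}$ and a sign $\epsilon$. Put $\theta:=u2^{-j}$ and $\mu_a:=\epsilon\theta$, and give the group's other arms mean zero. Thus $\|\mu\|_0\le s$ always.

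The stream does not stop before arm $a$. Its responses from arm $a$ are divided into blocks of length $4^j$. After each of the first $H-1$ blocks, it continues with probability $\min\{1,e^{-2\epsilon uZ}\}$, where $Z$ is the block sum divided by $2^j$. After block $H$, it stops. For each realization of the prior, this is a logging policy in the sense of Section 2.

The likelihood ratio of a block, multiplied by its continuation probability, is

$$e^{\epsilon uZ-u^2/2}\min\{1,e^{-2\epsilon uZ}\}=e^{-u|Z|-u^2/2}. \tag{7}$$

This is at most $1$ and does not depend on $\epsilon$.

**The signal.** The probability of surviving a block is the null expectation of (7), namely $\mathbb P(|\xi|>u)\ge1-u$. A group is therefore idle or stops early with probability at most $\eta+(H-1)u\le2\eta$. Otherwise it contributes $Hu^2$ to $I$. By Markov's inequality,

$$\bar{\mathbb P}\big(I<sHu^2/2\big)\le4\eta. \tag{8}$$

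**The divergence.** Apply Lemma 2 to one group, with $Q=\mathcal N(0,1)$. Let $\Gamma_t^{a,j}$ be the average over $\epsilon$ of $w_{\omega,t}(\ell_{\omega,t}(Y_t)-1)$, where $\omega=(a,j,\epsilon)$. Then

$$\Gamma_t=\frac{1-\eta}{K'J_0}\sum_{a,j}\Gamma_t^{a,j}.$$

The term $\Gamma_t^{a,j}$ vanishes unless $t$ is among the first $H4^j$ positions assigned to arm $a$. For such a $t$, let $i<4^j$ be the number of earlier responses in the current block. Let $S_i$ denote the sum of the block's first $i$ responses. By (7),

$$\Gamma_t^{a,j}=w\,(M_{i+1}-M_i),\qquad M_i:=\cosh(\theta S_i)\,e^{-i\theta^2/2},$$

where $w\in[0,1]$ is the product of (7) over the earlier blocks. Under $Q$, the sequence $(M_i)$ is a martingale with $\mathbb E_QM_i^2=\cosh(i\theta^2)$. Hence

$$\mathbb E_Q(\Gamma_t^{a,j})^2\le\cosh((i+1)\theta^2)-\cosh(i\theta^2)\le4^{-j}u^2\sinh(u^2).$$

Terms with different $a$ are supported at different times. For a common $a$, the Cauchy–Schwarz inequality bounds the cross terms, and we obtain

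$$\sum_t\mathbb E_Q\Gamma_t^2\le\frac{K'u^2\sinh(u^2)}{(K'J_0)^2}\sum_{j,j'}2^{-j-j'}H4^{\min\{j,j'\}}\le\frac{3Hu^2\sinh(u^2)}{K'J_0}.$$

The last step uses $\sum_{j,j'}2^{-|j-j'|}\le3J_0$. Let the null policy use the rule from Lemma 2 independently in each group. Since $K'\ge K/(2s)$, the complete logs satisfy

$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\frac{6Hu^2\sinh(u^2)}{\eta R}. \tag{9}$$

**CASE I: $R\le36\eta^{-6}$.** Take $u:=c_1R^{1/3}$, where $c_1$ depends only on $\eta$ and is small enough that $u\le1$ and $18c_1^3\le\eta^3$. Then $H\le2/u$ and $Hu^2\sinh(u^2)\le3u^3$, so (9) is at most $\eta^2$. Moreover, $Hu^2\ge\eta c_1R^{1/3}$.

**CASE II: $R>36\eta^{-6}$.** Take $u^2:=\frac14\log R\ge1$. Then $H=1$ and $u^2\sinh(u^2)\le e^{2u^2}=\sqrt R$, so (9) is again at most $\eta^2$.

In both cases $sHu^2/2\ge c\psi$. Since $R\ge1/K$, we also have $H\le CK^{1/3}$. Every policy above therefore makes at most

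$$KH4^{J_0}\le CK^{4/3}n^{1/4}\le Cn^{11/12}\le n$$

selections. By (8) and (F4), every test has risk at least $1-5\eta>\delta$. ∎

### B.3. Proof of Theorem 3

Put $\eta:=(1-\delta)/3$, $m:=\lceil C_1(s^2/K)^{1/3}\rceil$ and $B:=m^2$, where $C_1\ge10$ will be chosen large. For $K\ge K_0$ we have $m\le K$. Form $G:=\lfloor K/m\rfloor$ groups of $m$ arms. Within a group, give arm $a$ the feature vector $e_a:=(\cos(\pi a/m),\sin(\pi a/m))$.

**The prior and the policy.** Each group is independently active with probability $p:=s/(2K)$. An active group draws $\theta\sim\mathcal N(0,B^{-1}\mathrm{Id}_2)$ and has means $\mu_a=\langle e_a,\theta\rangle$. All other means are zero.

The policy makes $B$ selections in each group, so at most $Km\le n$ in total. Before selection $i$, it computes the posterior mean $\hat\theta_i$ and covariance $\Sigma_i$ of $\theta$ as if the group were active. It selects the first arm $A_i$ minimizing $|\langle e_a,\hat\theta_i\rangle|$. This rule is deterministic and does not depend on $\mu$.

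Put $b_i:=\langle e_{A_i},\hat\theta_i\rangle$ and $v_i:=e_{A_i}^\top\Sigma_ie_{A_i}$. Some feature vector is within angle $\pi/(2m)$ of the line perpendicular to $\hat\theta_i$. The eigenvalues of $\Sigma_i^{-1}$ lie in $[B,2B]$. Therefore

$$|b_i|\le\frac2m\|\hat\theta_i\|,\qquad \frac1{2B}\le v_i\le\frac1B. \tag{10}$$

**The signal.** Let $\mathbb E_1$ denote expectation for an active group. Its contribution to $I$ has mean $\sum_i\mathbb E_1(b_i^2+v_i)\ge1/2$. The contribution is at most $B\|\theta\|^2\sim\chi^2_2$, so its second moment is at most $8$. Thus $I$ has mean at least $Gp/2$ and variance at most $8Gp$.

We have $s/(4m)\le Gp\le s/(2m)$, and $s/m\ge\sqrt K/(2C_1)$. For $K\ge K_0$, Chebyshev's inequality shows that, with probability at least $1-\eta$, at most $s/m$ groups are active and $I\ge Gp/4$. On this event, $\|\mu\|_0\le s$ and $I\ge c(sK)^{1/3}$.

**The divergence.** In an active group, response $i$ has conditional law $\mathcal N(b_i,1+v_i)$ given the earlier responses. Let $\Lambda_i$ be the likelihood ratio of this law against $\mathcal N(0,1)$, evaluated at response $i$, and put $\Lambda:=\prod_i\Lambda_i$. Since $v_i\le1/100$, a Gaussian integral gives

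$$\mathbb E_1[\Lambda_i^2\mid\text{past}]=\frac{\exp\big(3b_i^2/(1-2v_i)\big)}{(1+v_i)\sqrt{1-2v_i}}\le\exp(6b_i^2+2v_i^2).$$

Put $W:=\sum_i(6b_i^2+2v_i^2)$. Then $\mathbb E_1[\Lambda^2e^{-W}]\le1$, and the Cauchy–Schwarz inequality gives $\mathbb E_0\Lambda^2=\mathbb E_1\Lambda\le(\mathbb E_1e^W)^{1/2}$.

Now use (10) and apply Jensen's inequality twice, first to the average over $i$ and then to the conditional expectation defining $\hat\theta_i$. This yields

$$\mathbb E_1e^W\le e^{2/m^2}\,\mathbb E\exp\big(24B\|\theta\|^2/m^2\big)=\frac{e^{2/m^2}}{1-48/m^2}.$$

Hence $\mathbb E_0\Lambda^2-1\le C_2/m^2$ for an absolute constant $C_2$.

Under the prior, a group has likelihood ratio $1+p(\Lambda-1)$, and so has chi-square divergence at most $C_2p^2/m^2$. The total Kullback–Leibler divergence is at most

$$C_2Gp^2/m^2\le C_2s^2/(Km^3)\le C_2/C_1^3.$$

Choose $C_1$ so that this is at most $\eta^2$, and then choose $K_0$. By (F4), the sum of the two error probabilities is at least $1-2\eta>\delta$. ∎

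## Appendix C. Proofs of Applications

### C.1. Proof of Theorem 4(i)

Lemma 1 applies with state-control pairs as rows, because the next pair is determined by the history and the seed. Put $\eta:=\delta/8$.

**Smoothing.** As in Goldreich (2016), the test independently replaces each recorded next state by a uniform state with probability $1/2$. Formally, each array entry is a pair consisting of the true next state and its smoothed version, and the statistics below use the latter. Let $p_a$ and $q_a$ be the smoothed versions of $P_a$ and $Q_a$. Put

$$r_a:=p_a/q_a-1,\qquad \chi_a:=\mathbb E_{q_a}r_a^2=\mathbb E_{p_a}r_a,\qquad I':=\sum_aN_a\chi_a .$$

Then $q_a\ge1/(2d)$, so $|r_a|\le\sqrt{2d\chi_a}$. Also $\chi_a\ge\|p_a-q_a\|_1^2$, so $I'\ge I/4$.

**A preliminary check.** Reject if, in some row with $N_a\ge B_0$, some state $y$ occurs more than $\frac32B_0q_a(y)$ times among the first $B_0$ entries. We have $B_0q_a(y)\ge25\log n$ and $Kd\le n$. By the multiplicative Chernoff bounds, this check rejects the null with probability at most $1/n$. If $r_a(y)>1$ for some $(a,y)$, the probability that $N_a\ge B_0$ and the check accepts is at most $1/n$. We may therefore assume that $|r_a|\le1$ for all $a$.

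**The statistic.** Multiply all lengths in $\mathcal B_h$ by $2B_0$. Split each of the resulting $M\le2Lh$ blocks into two halves of length $B_\beta\ge B_0$. For a block $\beta$ in row $a$, let $\hat p_\beta$ be the empirical law of its first half, and put $g_\beta:=\hat p_\beta/q_a-1$.

Let $T$ be the sum of $g_\beta(Y)$ over all blocks $\beta$ and all read entries $Y$ in the second half of $\beta$. Write $n_\beta$ for the number of such entries. Reject if $T>\sqrt{Md/\eta}$.

Under the null, $T$ is the final value of a martingale, and

$$\mathbb ET^2\le\sum_\beta B_\beta\,\mathbb E\big[\mathbb E_{q_a}g_\beta^2\big]=M(d-1).$$

This step therefore rejects with probability at most $\eta$.

**Power.** Let $E_\beta$ be the sum of $r_a(Y)-\chi_a$ over the first half of $\beta$. Each term of $T$ from $\beta$ has conditional mean $\mathbb E_{\hat p_\beta}r_a=\chi_a+E_\beta/B_\beta$. Hence

$$T=\sum_\beta n_\beta\chi_a+\sum_\beta\frac{n_\beta}{B_\beta}E_\beta+U,$$

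where $U$ is the final value of a martingale. We bound the three terms on the event $\min_aN_a\ge m_0$. There, every opened block has $2B_\beta\le N_a/h$, and $\sum_{\text{opened}}B_\beta\chi_a\le I'$.

*Term 1.* At least $N_a/4$ of the read entries of row $a$ lie in second halves. The first term is therefore at least $I'/4$.

*Term 2.* The summands of $E_\beta$ are centered, are at least $-2$, and have variance at most $2\chi_a$. By (F2) and Lemma 1(ii) with $\lambda=1/32$, outside an event of probability $\eta$,

$$\sum_{\text{opened}}E_\beta\ge-I'/16-32\log(1/\eta).$$

The summands also have absolute value at most $2\sqrt{2d\chi_a}$. Since $B_\beta\ge d\log n$ and $M\le n^2$, (F3) gives $|E_\beta|\le C\sqrt{B_\beta\chi_a\log n}$ for all blocks, outside an event of probability $1/n$. Each row has at most one opened block with $n_\beta<B_\beta$. The second term thus differs from $\sum_{\text{opened}}E_\beta$ by at most

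$$C\sum_a\sqrt{N_a\chi_a\log n/h}\le C\sqrt{KI'\log n/h}.$$

*Term 3.* The increments of $U$ are at least $-2$. Their conditional variances are at most $2\mathbb E_{q_a}g_\beta^2\le4\chi_a+4\mathbb E_{q_a}(g_\beta-r_a)^2$. Moreover,

$$B_\beta\,\mathbb E\big[\mathbb E_{q_a}(g_\beta-r_a)^2\big]\le\sum_y\frac{p_a(y)}{q_a(y)}\le2d.$$

By Markov's inequality, the sum $V$ of the conditional variances is at most $4I'+8Md/\eta$, outside an event of probability $\eta$. By (F2), $\mathbb Ee^{-\lambda U-\lambda^2V}\le1$ for $\lambda=1/(64\sqrt{Md})$. Outside a further event of probability $\eta$, we obtain $U\ge-I'/16-C\sqrt{Md}$.

Adding the three bounds gives

$$T\ge I'/8-C\sqrt{Md}-C\sqrt{KI'\log n/h}.$$

Both $\sqrt{Md}$ and $K\log n/h$ are at most $Cdk^{2/3}\log n$. The test therefore rejects when $I$ exceeds a sufficiently large multiple of $dk^{2/3}\log n$. Its risk is at most $4\eta+2/n\le\delta$. ∎

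### C.2. Proof of Theorem 4(ii)

Let $D=2^r$ be the largest power of two not exceeding $d$. Partition the states into $D$ classes of size one or two, labeled by $\{\pm1\}^r$. Let $q$ choose a uniform class and then a uniform state in that class, so that $q\ge1/(2d)$. Take $Q_a:=q$ for all $a$.

The nonempty products of label coordinates give functions $e_1,\dots,e_{D-1}$ on the states. Under $q$, these are pairwise independent uniform signs. Put

$$\eta:=(1-\delta)/7,\qquad u:=\tfrac12\eta k^{-1/3},\qquad H:=\lceil\eta/u\rceil,\qquad B:=m_0,\qquad\theta:=u/\sqrt B.$$

**The streams.** Rows with control $k$ equal $q$. Each of the other $d(k-1)$ rows independently produces a stream of length at most $HB$. With probability $\eta$, the row is idle. Otherwise $P_a=q\,(1+\epsilon\theta e_i)$, for a uniform index $i$ and sign $\epsilon$.

For a block of $B$ entries, put $\Lambda_\pm:=\prod_Y(1\pm\theta e_i(Y))$. After each of the first $H-1$ blocks, continue with probability $\min\{1,\Lambda_{-\epsilon}/\Lambda_\epsilon\}$. The counterpart of (7) is $\min\{\Lambda_+,\Lambda_-\}$. It does not depend on $\epsilon$ and is at most $\sqrt{\Lambda_+\Lambda_-}=(1-\theta^2)^{B/2}\le1$.

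The probability of stopping after a given block is the total variation distance between the two block laws. Their Hellinger affinity is $(1-\theta^2)^{B/2}$, so this distance is at most $\sqrt{1-(1-\theta^2)^B}\le u$. An active row has $\|P_a-Q_a\|_1=\theta$. As in (8), with probability at least $1-4\eta$ the streams carry a total signal of at least

$$d(k-1)Hu^2/2\ge cdk^{2/3}.$$

**The divergence.** In Lemma 2, $\Gamma_t=\frac{1-\eta}{D-1}\sum_i\Gamma_t^i$, where $\Gamma_t^i$ is the average over $\epsilon$ for index $i$. Under $q$, the variable $\Gamma_t^i$ is centered and depends only on the values of $e_i$ along the sequence. These variables are therefore pairwise orthogonal.

The martingale calculation of Appendix B.2 bounds the sum of $\mathbb E_q(\Gamma_t^i)^2$ over one block by

$$\mathbb E_q\Big(\frac{\Lambda_++\Lambda_-}2\Big)^2-1=\frac{(1+\theta^2)^B+(1-\theta^2)^B}2-1\le\cosh(u^2)-1\le u^4.$$

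Since $D-1\ge d/4$ and $H\le2/u$, the total divergence of the streams from their null imitations is at most

$$\frac{dkHu^4}{\eta(D-1)}\le\frac{8ku^3}\eta=\eta^2.$$

**The trajectory.** At each state, the policy uses controls $1,\dots,k-1$ in turn, each until its stream stops, and uses control $k$ thereafter. Under both hypotheses, the trajectory is the same function of the streams and of the independent rows for control $k$. Its divergence is therefore also at most $\eta^2$.

Every transition enters any given state with conditional probability at least $1/(4d)$. By a Chernoff bound and a union bound, with probability at least $1-\eta$ there are at least $n/(8d)$ transitions from every state. Since $n\ge\max\{(dk)^3,n_0\}$,

$$kHB\le Cdk^{5/3}\log n\le n/(8d).$$

On this event, every stream is used in full and every pair is visited at least $B=m_0$ times. By (F4), the risk is at least $1-6\eta>\delta$. ∎

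## Appendix D. Proofs of Lemmas

### D.1. Proof of Lemma 1

The position of the next entry to be read is determined by the seed and the entries already read, and that position has not been read before. By induction, given the seed and the entries read so far, the remaining entries are independent with their original laws. This proves (i).

For (ii), reveal all entries of a block at the moment it is opened. The seed and the contents of the first $j-1$ opened blocks determine whether another block is opened, and which one. By the same induction, that block has its original law given everything revealed earlier. The successive products of $e^{G_\beta}$ over opened blocks thus form a nonnegative supermartingale starting at $1$. Markov's inequality completes the proof. ∎

### D.2. Proof of Lemma 2

Put $D_t:=\mathbb E_\omega w_{\omega,t}$. Under $\bar{\mathbb P}$, this is the density relative to $Q^{\otimes(t-1)}$ of observing $y_1,\dots,y_{t-1}$ and continuing. The idle case gives $D_t\ge\eta$. Given this history and continuation, $Y_t$ has density $1+\Gamma_t/D_t$ relative to $Q$.

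Let the null rule continue after each history with the same conditional probability as under $\bar{\mathbb P}$. In the chain rule for the divergence, the stopping decisions then contribute zero. Bounding each remaining conditional divergence by the corresponding chi-square divergence gives

$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\sum_t\mathbb E_Q\Big[D_t\cdot\frac{\Gamma_t^2}{D_t^2}\Big]\le\frac1\eta\sum_t\mathbb E_Q\Gamma_t^2 .$$

This proves the lemma. ∎
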